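# A direct proof of Ioffe's necessary condition in variable end-time optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ioffe's necessary condition for differential inclusions with free terminal time attaches multipliers to every continuation of the optimal trajectory. We give a short self-contained proof for a Lipschitz cost, a closed target and a closed-valued inclusion that is measurable in time and sub-Lipschitz in the state. It consists of one application of Ekeland's principle, two elementary variations and one passage to the limit, and it yields an absolutely continuous adjoint arc. Boundedness of the inclusion near the terminal point serves only to remove the time multiplier from the nontriviality condition.

**Keywords:** optimal control, differential inclusion, variable end-time, coderivative, Ekeland's principle.

## 1. Introduction

We give a direct proof of the main theorem of Ioffe (2005) on free end-time problems with measurable time dependence. In such problems the Hamiltonian has no well defined value at the terminal time. Loewen, Clarke and Vinter (1988) and Clarke and Vinter (1989) used its essential values instead; refinements appear in Bettiol and Vinter (2024) and Bettiol, Bruneau and Rouot (2026). Ioffe's condition uses the coderivative of an arbitrary continuation of the optimal trajectory. Its printed statement needs corrections, which are explained in Remarks 2.1 and 2.2.

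The only earlier proof known to us is the original one. It rests on the necessary conditions for the generalized Bolza problem (Ioffe and Rockafellar, 1996) and on a Filippov-type theorem for unbounded inclusions (Ioffe, 2006). It applies an "optimality alternative" twice, and in the singular case it passes to the limit in the coderivatives of varying continuations. The proof below needs none of these steps. It quotes no necessary condition for a fixed-time problem and no existence or relaxation theorem.

Two ingredients are borrowed. Replacing the state in the dynamics by an independent variable, with a quadratic penalty for the difference, is the decoupling technique of Clarke (1993, 2005) and Vinter and Zheng (1997). Combining Ekeland's principle with needle variations and a penalty that cannot vanish goes back to Ekeland (1974) and Clarke (1976); for the square-root form of the penalty see Li and Yong (1995). The final compactness argument is also standard (Vinter, 2000).

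What we add is the treatment of time. The instant $\tau$ at which the dynamics stops is separated from the terminal time $T$, and the two are linked by an inequality that does not obstruct the variations. We also let the penalty weight depend on the velocity, which avoids truncating the inclusion.

Throughout, $B$ is the closed unit ball, and $\partial$ and $N(Q,\cdot)$ are the limiting subdifferential and normal cone. Besides textbook real and functional analysis, we use the following facts.

**(E)** (Ekeland, 1974.) Let $f\ge0$ be finite and lower semicontinuous on a complete metric space $(X,\sigma)$, and let $\xi_0\in X$, $\varepsilon>0$. Then there is a $\xi\in X$ with $f(\xi)+\varepsilon\sigma(\xi,\xi_0)\le f(\xi_0)$ and $f(\xi')+\varepsilon\sigma(\xi',\xi)\ge f(\xi)$ for all $\xi'\in X$.

**(M)** (Castaing and Valadier, 1977, Ch. III.) A Lebesgue$\times$Borel measurable subset of $\mathbb R\times\mathbb R^m$ has a measurable projection on $\mathbb R$ and a measurable selection over that projection.

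**(N)** (Rockafellar and Wets, 1998, Ch. 6, 8, 10.) Let $Q\subset\mathbb R^m$ be closed. Then $N(Q,\cdot)$ has closed graph, and $b-c\in N(Q,c)$ if $c$ is a point of $Q$ nearest to $b$. If $g$ is smooth and $w$ minimizes $g+\varepsilon|\cdot-w|$ on $Q$, then $-\nabla g(w)\in N(Q,w)+\varepsilon B$. If $\varphi$ is Lipschitz near $a\in Q$, every normal to $\{(a',\alpha):a'\in Q,\ \alpha\ge\varphi(a')\}$ at $(a,\varphi(a))$ has the form $(\zeta,-\lambda)$ with $\lambda\ge0$ and $\zeta\in\lambda\partial\varphi(a)+N(Q,a)$.

## 2. Statement of the problem and the main result

The problem is

$$
(\mathbf P)\qquad \text{minimize }\ \varphi(T,x(T))\quad\text{s.t.}\quad \dot x\in F(t,x)\ \text{a.e. on }[0,T],\quad x(0)=x_0,\quad (T,x(T))\in S,
$$

over $T>0$ and absolutely continuous $x:[0,T]\to\mathbb R^n$. Fix an admissible pair $(\bar T,\bar x(\cdot))$ and put $\bar a=(\bar T,\bar x(\bar T))$. The hypotheses are these.

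$(\mathbf A_1)$ The set $S$ is closed and $\varphi$ is Lipschitz near $\bar a$.

$(\mathbf A_2)$ The mapping $F$ is closed-valued and measurable in $t$. There are an open set $\mathcal O$ containing the graph of $\bar x(\cdot)$, a summable $r(t)\ge0$ and a $\beta>0$ such that, for all $R\ge0$ and $(t,x),(t,x')\in\mathcal O$,

$$F(t,x)\cap RB\subset F(t,x')+(r(t)+\beta R)|x-x'|B .$$

$(\mathbf A_3)$ The sets $F(t,x)$ are uniformly bounded for $(t,x)$ near $\bar a$.

Closedness and measurability of $F$ are tacit in Ioffe (2005). Otherwise our hypotheses are slightly weaker than his: he prints $(\mathbf A_2)$ without the intersection with $RB$ and includes a uniform Lipschitz condition in $(\mathbf A_3)$.

An *extension* of $\bar x(\cdot)$ is a solution $\bar y(\cdot)$ of the inclusion on some $[0,T_1]$, $T_1>\bar T$, that equals $\bar x(\cdot)$ on $[0,\bar T]$. If $\Gamma$ is its graph, its coderivative is

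$$D^*\bar y(\bar T)(q)=\{\nu:\ (\nu,-q)\in N(\Gamma,\bar a)\}.$$

We write $H(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\}$.

**Theorem 2.1** *Assume $(\mathbf A_1)$ and $(\mathbf A_2)$, and let $(\bar T,\bar x(\cdot))$ solve $(\mathbf P)$. Then for every extension $\bar y(\cdot)$ there are $\lambda\ge0$, $\mu\in\mathbb R$ and $p(\cdot)\in W^{1,1}([0,\bar T],\mathbb R^n)$ such that*

(a) $\lambda+|\mu|+|p(\bar T)|>0$;

(b) $(\mu,-p(\bar T))\in\lambda\partial\varphi(\bar a)+N(S,\bar a)$ *and* $0\in\mu+D^*\bar y(\bar T)(-p(\bar T))$;

(c) $\dot p(t)\in\operatorname{conv}\{\omega:(\omega,p(t))\in N(\operatorname{Graph}F(t,\cdot),(\bar x(t),\dot{\bar x}(t)))\}$ *a.e. on* $[0,\bar T]$;

(d) $\langle p(t),\dot{\bar x}(t)\rangle=H(t,\bar x(t),p(t))$ *a.e. on* $[0,\bar T]$.

*If $\bar y(\cdot)$ is Lipschitz near $\bar T$, in particular if $(\mathbf A_3)$ holds, then $\lambda+|p(\bar T)|>0$. In the normal case, when no pair $(\mu,p(\cdot))\ne0$ satisfies* (b)–(d) *with $\lambda=0$, one can take $\lambda=1$ without assuming $(\mathbf A_3)$.*

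**Remark 2.1** The text printed as Theorem 2.1 in Ioffe (2005) is corrupted: it repeats that paper's Theorem 2.2 on subflows. The intended theorem is the one described in its abstract and Remark 2.1 and treated in its Section 4. It says that under $(\mathbf A_1)$–$(\mathbf A_3)$ every extension has multipliers satisfying (b)–(d) and $\lambda+\|p(\cdot)\|>0$, and that $(\mathbf A_3)$ is superfluous in the normal case. This is the theorem we prove; we do not treat subflows.

The printed condition $(0,-p(\bar T))\in\lambda\partial\varphi(\bar a)+N(S,\bar a)+Q(-p(\bar T))$ cannot be meant literally. Here $Q$ is the upper limit, as $t\uparrow\bar T$, of the coderivatives of the subflow $\Phi(t,\cdot,\cdot)$. Take $n=1$, $F=[1,2]$, $x_0=0$, $\varphi=x-t+(t-1)^2$ and no end constraint, so that $\bar T=1$ and $\bar x(t)=t$. For $\Phi(t,s,x)=\{x+s-t\}$, $t\le s\le1$, we have $Q(q)=\{(\nu,q):\nu\ge q\}$. The printed condition then forces $\lambda=0$ and $p(1)\ge0$. By (c) and (d), $p$ is a nonpositive constant, so $\lambda$ and $p$ both vanish.

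**Remark 2.2** Our statement departs from Ioffe's wording in two further places, and both changes are necessary. In the two examples below, $n=1$, $S=\{1\}\times\mathbb R$ and $\varphi(t,x)=x$, and there is only one admissible pair.

(i) He writes $p\in W^{1,\infty}$. Let $F(t,x)=\{x/\sqrt t\}$ for $t>0$ and $x_0=0$. Then $(\mathbf A_1)$–$(\mathbf A_3)$ hold, and (b), (c) give $p(t)=-\lambda e^{2-2\sqrt t}$, which is not Lipschitz unless $\lambda$ and $p$ vanish. The proof does give a Lipschitz $p$ when $r$ and $\dot{\bar x}$ are essentially bounded.

(ii) His definition of normality does not mention $\mu$. This is immaterial when $\bar y$ is Lipschitz near $\bar T$, but not in general. Let $F(t,x)=\{\frac13|t-1|^{-2/3}\}$ for $t\ne1$ and $x_0=-1$. Then $\bar y(t)=(t-1)^{1/3}$ and $N(\Gamma,\bar a)=\mathbb R\times\{0\}$. Conditions (b) and (c) give $p(1)=-\lambda$, $p(1)=0$ and $\dot p=0$. The problem would be normal if $\mu$ were ignored, yet $\lambda+\|p(\cdot)\|>0$ is impossible.

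**Remark 2.3** The proof uses optimality only against pairs for which $|T-\bar T|+\int_0^T|\dot x-\dot{\bar y}|\,dt$ is small, so it covers local minima. It therefore also covers Ioffe's "regular case", in which $(\bar T,\bar x(\cdot))$ locally minimizes $\lambda_0\varphi+d(\cdot,S)$, $\lambda_0>0$, without end constraint. For that problem (a) and (b) force $\lambda>0$.

## 3. An auxiliary problem

Assume the hypotheses of the theorem and fix an extension $\bar y(\cdot)$. We may suppose that $\varphi(\bar a)=0$ and $\beta\ge1$. Decreasing $T_1$, choose $\rho>0$ so that $(t,\bar y(t)+u)\in\mathcal O$ for $t\in[0,T_1]$ and $|u|\le\rho$. We disregard the null set on which $\bar y(\cdot)$ fails to satisfy the inclusion. Put

$$G(t)=\{(u,v):\ |u|\le\rho,\ \ \dot{\bar y}(t)+v\in F(t,\bar y(t)+u)\},$$

$$k(t,v)=r(t)+\beta|\dot{\bar y}(t)|+\beta\sqrt{1+|v|^2},\qquad k_0(t)=k(t,0).$$

Then $0\in G(t)$, $k\ge1$, $|\nabla_vk|\le\beta$, and $k_0$ is summable. By $(\mathbf A_2)$, the distance $d(v,F(t,x))$ is measurable in $t$ and continuous in $(x,v)$ for $(t,x)\in\mathcal O$. Hence $G$ has closed values and a measurable graph. Also by $(\mathbf A_2)$,

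$$(u,v)\in G(t),\ |u'|\le\rho\ \Longrightarrow\ \exists\,v':\ (u',v')\in G(t),\ \ |v'-v|\le k(t,v)|u'-u|. \tag{1}$$

Let $V$ be a closed ball around $\bar a$ on which $\varphi$ is Lipschitz, and define the closed set

$$C=\{(t,x,\alpha):\ (t,x)\in S\cap V,\ \ \alpha\ge\varphi(t,x)\}.$$

Let $\mathcal W_\tau$ be the set of summable selections $w=(u,v)$ of $G$ on $[0,T_1]$ that vanish for $t>\tau$. With each $w$ we associate $z(t)=\int_0^tv(s)\,ds$. Given $\delta>0$, $a=(T,\bar y(T))\in\Gamma$ and $w\in\mathcal W_\tau$, set

$$b=(T,\ \bar y(T)+z(\tau),\ -\delta),\qquad
J(\tau,a,w)=\Big(d(b,C)^2+\int_0^\tau k(t,v)\,|u-z|^2\,dt\Big)^{1/2}.$$

Optimality enters only through the implication

$$\tau=T>0\ \Longrightarrow\ J(\tau,a,w)>0. \tag{2}$$

Indeed, otherwise $u=z$ a.e. on $[0,T]$ and $b\in C$, so $(T,\bar y+z)$ is admissible with cost at most $-\delta$.

We first find a point where $J$ is positive and almost minimal for a *frozen* value of $\tau$.

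**Proposition 3.1** *Let $0<\varepsilon<\min\{1,\rho,\bar T,T_1-\bar T\}$. There are $\delta\in(0,\varepsilon)$, $\tau$, $a\in\Gamma$ and $w\in\mathcal W_\tau$ such that*

$$|\tau-\bar T|<\varepsilon,\qquad |a-\bar a|+\|w\|_1<\varepsilon,\qquad 0<J(\tau,a,w)<\varepsilon, \tag{3}$$

*and, for all $a'\in\Gamma$ and $w'\in\mathcal W_\tau$,*

$$J(\tau,a',w')+\varepsilon\big(|a'-a|+\|w'-w\|_1\big)\ge J(\tau,a,w). \tag{4}$$

*Proof.* Choose $\theta\in(0,\varepsilon)$ so that $\int_Ik_0\,dt<\varepsilon/10$, where $I=[\bar T-\theta,\bar T+\theta]$, and let $\delta=\varepsilon\theta/2$. Let $X$ consist of the triples $\xi=(\tau,a,w)$ with $\tau\in I$, $a\in\Gamma$, $w\in\mathcal W_\tau$ and

$$J(\xi)\le\varepsilon(T-\tau). \tag{5}$$

Define

$$\sigma(\xi,\xi')=\theta|\tau-\tau'|+|a-a'|+\|w-w'\|_1,\qquad f(\xi)=J(\xi)+5\theta\int_\tau^{\bar T+\theta}k_0\,dt .$$

By Fatou's lemma $J$ is lower semicontinuous with respect to $\sigma$. Since $\Gamma$ and the sets $G(t)$ are closed, $X$ is complete.

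At $\xi_0=(\bar T-\theta,\bar a,0)$ we have $J\le\delta$, so $\xi_0\in X$ and $f(\xi_0)<\varepsilon\theta$. By (E) there is a $\xi=(\tau,a,w)\in X$ with $J(\xi)<\varepsilon\theta$, $\sigma(\xi,\xi_0)<\theta$ and

$$f(\xi')+\varepsilon\sigma(\xi',\xi)\ge f(\xi)\quad\text{for all }\xi'\in X. \tag{6}$$

This gives (3), except for the positivity of $J$.

Suppose (4) fails at $\xi'=(\tau,a',w')$, where $a'=(T',\bar y(T'))$. Then by (5)

$$J(\xi')<J(\xi)-\varepsilon|T'-T|\le\varepsilon(T'-\tau).$$

So $\xi'$ belongs to $X$ and violates (6). This proves (4).

Suppose finally that $J(\xi)=0$. By (5) and (2), $\tau<T$, and we show that it pays to increase $\tau$. Put $\zeta=z(\tau)$, so that $|\zeta|<\theta$. By (1) at the point $(0,0)$ and by (M), there is a measurable $\tilde v$ with $(\zeta,\tilde v(t))\in G(t)$ and $|\tilde v(t)|\le\theta k_0(t)$. For $\tau'\in(\tau,T)\subset I$, let $w'$ equal $(\zeta,\tilde v)$ on $(\tau,\tau']$ and $w$ elsewhere. Set

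$$\xi'=(\tau',a,w'),\qquad h=\int_\tau^{\tau'}k_0\,dt\ \ge\ \tau'-\tau>0 .$$

The arc $z'$ associated with $w'$ equals $z$ on $[0,\tau]$ and satisfies $|z'-\zeta|\le\theta h$ on $[\tau,\tau']$. Therefore

$$J(\xi')^2\le\theta^2h^2\Big(1+\int_\tau^{\tau'}k(t,\tilde v)\,dt\Big),\qquad \sigma(\xi',\xi)\le3\theta h .$$

For $\tau'$ close to $\tau$ we get $J(\xi')\le2\theta h\le\varepsilon(T-\tau')$. Hence $\xi'\in X$ and

$$f(\xi')+\varepsilon\sigma(\xi',\xi)-f(\xi)\le(2-5+3\varepsilon)\theta h<0,$$

which contradicts (6). ∎

The multipliers can now be written down. For the triple just found, let $j=J(\tau,a,w)$, let $c$ be a point of $C$ nearest to $b$, and define

$$e=(\mu,-\pi,-\lambda)=\frac{b-c}{j},\qquad q=\frac{u-z}{j},\qquad \kappa(t)=k(t,v(t)),\qquad p(t)=\pi+\int_t^\tau\kappa q\,ds .$$

By (N) and the definition of $J$,

$$e\in N(C,c),\qquad |e|^2+\int_0^\tau\kappa|q|^2\,dt=1. \tag{7}$$

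**Proposition 3.2** *We have*

$$(-\mu,\pi)\in N(\Gamma,a)+\varepsilon B, \tag{8}$$

*and, for almost every $t\in[0,\tau]$,*

$$(\dot p(t),p(t))\in N(G(t),w(t))+\varepsilon\big(1+\beta|q(t)|^2\big)B, \tag{9}$$

$$\langle p(t),v'-v(t)\rangle\le\varepsilon\big(|u(t)-z(t)|+|v'-v(t)|\big)\quad\text{whenever }(z(t),v')\in G(t), \tag{10}$$

$$|q(t)|\le2|p(t)|+4\varepsilon. \tag{11}$$

*Proof.* Write $J'=J(\tau,a',w')$. Since $J'-j\le(J'^2-j^2)/(2j)$, inequality (4) gives

$$0\le\frac{J'^2-j^2}{2j}+\varepsilon\big(|a'-a|+\|w'-w\|_1\big). \tag{12}$$

Since $d(b+\eta,C)\le|b+\eta-c|$, we also have, for every $\eta$,

$$d(b+\eta,C)^2-d(b,C)^2\le2j\langle e,\eta\rangle+|\eta|^2. \tag{13}$$

Take first $w'=w$ and $\eta=(a'-a,0)$. By (12) and (13), the point $a$ minimizes

$$\langle(\mu,-\pi),a'\rangle+\frac{|a'-a|^2}{2j}+\varepsilon|a'-a|$$

over $a'\in\Gamma$. Now (8) follows from (N).

Next we claim that, for almost every $t\in[0,\tau]$, the point $w(t)$ minimizes on $G(t)$ the function

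$$\ell_t(u',v')=\frac{k(t,v')\,|u'-z(t)|^2}{2j}-\langle p(t),v'\rangle+\varepsilon|(u',v')-w(t)| .$$

If not, (M) provides a set $E_0\subset[0,\tau]$ of positive measure, a $\gamma>0$ and a measurable selection $\tilde w$ of $G$ on $E_0$ with $\ell_t(\tilde w(t))\le\ell_t(w(t))-\gamma$. Shrinking $E_0$, we may assume that $k_0$, $w$ and $\tilde w$ are bounded on it.

Let $E\subset E_0$ have measure $m>0$. Let $w'=(u',v')$ equal $\tilde w$ on $E$ and $w$ elsewhere, and let $a'=a$. Then $\Delta=z'-z$ is $O(m)$ uniformly in $t$. The function $k(t,v')(u'-z)$ equals $-j\dot p$ off $E$, and both are bounded on $E$. Expanding the square therefore gives

$$\int_0^\tau k(t,v')|u'-z'|^2dt=\int_0^\tau k(t,v')|u'-z|^2dt+2j\int_0^\tau\langle\dot p,\Delta\rangle\,dt+O(m^2).$$

By (13), the distance term in $J^2$ increases by at most $-2j\langle\pi,\Delta(\tau)\rangle+O(m^2)$. Integration by parts yields

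$$-\langle\pi,\Delta(\tau)\rangle+\int_0^\tau\langle\dot p,\Delta\rangle\,dt=-\int_E\langle p,v'-v\rangle\,dt .$$

Substituting these three relations in (12), we obtain

$$0\le\int_E\big(\ell_t(\tilde w(t))-\ell_t(w(t))\big)\,dt+O(m^2)\le-\gamma m+O(m^2).$$

This is false for small $m$, and the claim follows.

Fix a $t$ for which the claim holds and $\dot p=-\kappa q$. The gradient at $w(t)$ of the smooth part of $\ell_t$ is

$$-(\dot p,p)+\big(0,\ \tfrac12j|q|^2\,\nabla_vk\big).$$

Since $j<\varepsilon$ and $|\nabla_vk|\le\beta$, (N) gives (9).

If $(z(t),v')\in G(t)$, the inequality $\ell_t(w(t))\le\ell_t(z(t),v')$ implies

$$\tfrac12\kappa j|q|^2+\langle p,v'-v\rangle\le\varepsilon\big(j|q|+|v'-v|\big),$$

which contains (10). As $|z(t)|<\varepsilon<\rho$, (1) lets us choose such a $v'$ with $|v'-v|\le\kappa j|q|$. Using $\kappa\ge1$, we get $\frac12\kappa j|q|^2\le(|p|+2\varepsilon)\kappa j|q|$, and this is (11). ∎

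## 4. Proof of the main theorem

Apply Section 3 with $\varepsilon_i=2^{-i}$ for all large $i$, and mark the resulting objects with the index $i$. Extend $q_i$ by $0$ and $p_i$ by $\pi_i$ to $(\tau_i,T_1]$. Then $\dot p_i=-\kappa_iq_i$ and (11) hold almost everywhere on $[0,T_1]$.

**Step 1: Compactness and nontriviality.** By (3), $\sum_i\|w_i\|_1<\infty$. Hence $w_i\to0$ almost everywhere, $z_i\to0$ uniformly, and all $\kappa_i$ are majorized by the summable function $\hat k=k_0+\beta\sum_i|v_i|$. By (11), $|\dot p_i|\le2\hat k(|p_i|+2\varepsilon_i)$. Gronwall's inequality and (11) then give

$$|q_i(t)|\le M(|e_i|+\varepsilon_i)\le2M\quad\text{a.e.},\qquad M=4\exp(2\|\hat k\|_1).$$

Passing to a subsequence, we may assume that $e_i\to e=(\mu,-\pi,-\lambda)$. By (7),

$$1\le|e_i|^2+M^2\|\hat k\|_1(|e_i|+\varepsilon_i)^2,$$

so $e\ne0$. Since $|\dot p_i|\le2M\hat k$, we may also assume, by the Dunford–Pettis theorem, that $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$. As $\tau_i\to\bar T$, we have $p(\bar T)=\pi$.

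**Step 2: Passage to the limit.** By (3), $a_i\to\bar a$, $b_i\to(\bar a,0)$ and $|b_i-c_i|\le j_i\to0$. Thus (7) and (8) give

$$e\in N(C,(\bar a,0)),\qquad(-\mu,\pi)\in N(\Gamma,\bar a).$$

By (N) and the definition of the coderivative, these relations yield $\lambda\ge0$ and (b). Since $e\ne0$, (a) holds too.

For almost every $t<\bar T$, the following hold: $w_i(t)\to0$, the sequence $\dot p_i(t)$ is bounded, and (9), (10) are valid for all large $i$. By Mazur's theorem we may also require that $\dot p(t)$ lie in the closed convex hull of every tail of $(\dot p_i(t))$. Fix such a $t$.

The set $K$ of cluster points of $(\dot p_i(t))$ is compact, and $\dot p(t)\in\operatorname{conv}K$. By (9), every $\omega\in K$ satisfies $(\omega,p(t))\in N(G(t),0)$. Near the origin $G(t)$ coincides with $\operatorname{Graph}F(t,\cdot)-(\bar x(t),\dot{\bar x}(t))$, so (c) follows. Since $\kappa_i(t)\to k_0(t)$, we also get $|\dot p(t)|\le2Mk_0(t)$, which justifies the last sentence of Remark 2.2(i).

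Now let $\dot{\bar x}(t)+v^*\in F(t,\bar x(t))$, that is, $(0,v^*)\in G(t)$. By (1) there are $v_i'\to v^*$ with $(z_i(t),v_i')\in G(t)$. In the limit, (10) gives $\langle p(t),v^*\rangle\le0$. This is (d).

**Step 3: The last two assertions.** Suppose $\bar y(\cdot)$ is $L$-Lipschitz near $\bar T$, as it is under $(\mathbf A_3)$. A Fréchet normal $(\nu,\pi')$ to $\Gamma$ at a point $(t,\bar y(t))$ near $\bar a$ satisfies

$$\nu s\le-\langle\pi',\bar y(t+s)-\bar y(t)\rangle+o(|s|)\le L|\pi'||s|+o(|s|)$$

for both signs of $s$. Hence $|\nu|\le L|\pi'|$, and the same bound holds for limiting normals. Thus $|\mu|\le L|p(\bar T)|$, and (a) gives $\lambda+|p(\bar T)|>0$.

In the normal case (a) forces $\lambda>0$, and we divide the multipliers by $\lambda$. ∎
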